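# A Natural Residual Error Bound with Exponent $1/n^2$ for Quadratic Complementarity Problems with a Generic Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract** A quadratic complementarity problem in $n\ge2$ variables is given by a third order tensor, a matrix and a vector. The known natural residual error bounds that allow an arbitrary matrix and vector have exponents that are exponentially small in $n$. We prove that, for every tensor outside an algebraic hypersurface, the exponent $1/n^2$ is valid for all matrices and vectors that make the problem solvable. The bound is global once a linear term is added, and its leading constant obeys a tail estimate under random perturbation of any tensor. For $n=2$, $n=9$ and all $n\ge11$, the exponent cannot be increased on a nonempty open set of tensors. For an arbitrary tensor, the exponent $1/(n+1)$ holds on compact sets for almost every matrix and every vector that makes the problem solvable.

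**Keywords** error bound, quadratic complementarity problem, natural residual, generic tensor

**Mathematics Subject Classification** 90C33; 15A69; 14P10

## 1 Introduction

Let $F(x)=\mathcal Ax^2+Bx+c$, with $\mathcal A\in\mathbb R^{n\times n\times n}$, $B\in\mathbb R^{n\times n}$ and $c\in\mathbb R^n$. The quadratic complementarity problem (QCP) asks for $x\ge0$ with $F(x)\ge0$ and $x^{\mathsf T}F(x)=0$. It lies between the linear and the general nonlinear complementarity problem [1], and it models a class of three person games [2]. An error bound estimates the distance to the solution set $S$ by a power of a computable residual, usually the natural residual $r$.

Hu, Wang and Huang [3, Theorem 3.1] proved that, if $\mathcal A$ is an $R_0$ tensor and $S\neq\emptyset$, then on each compact set
$$\operatorname{dist}(x,S)\le\kappa\,r(x)^{\beta},\qquad \beta=\max\Big\{\frac1{3\cdot6^{5n-1}},\frac1{2\cdot9^{3n-1}}\Big\}.\tag{1}$$
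Their structural hypothesis concerns only the tensor. The matrix and the vector are free, so the solutions may be highly degenerate.

Pham and Nguyen [4] removed the $R_0$ hypothesis and raised $\beta$ to $1/(3\cdot6^{3n-2})$. They also obtained a Lipschitz bound when all the data are generic. At an isolated solution, Kollár's inequality [5] yields $1/\beta=\binom{n-1}{\lfloor (n-1)/2\rfloor}2^n$; see [6] for general semialgebraic functions. If all principal subtensors have nonzero resultant, Bézout's theorem yields $\beta=2^{-n}$. To our knowledge, this last value is the best available for a generic tensor with arbitrary $B$ and $c$.

We show that the true order for a generic tensor is quadratic. For $n\ge2$ and $\mathcal A$ outside a hypersurface, (1) holds with $\beta=1/n^2$ for every $B$ and $c$ with $S\ne\emptyset$. These tensors form an open subset of full measure in the set of $R_0$ tensors. The new exponent exceeds the one in (1) for all $n\ge 2$, and it exceeds $2^{-n}$ for $n\ge5$. It is optimal for $n=2$, $n=9$ and $n\ge11$. Some tensors must be excluded, since there is an $R_0$ tensor for which no exponent above $2^{-n}$ works for all $B$ and $c$.

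Our method is to differentiate a worst choice of the lower order terms with respect to the tensor. The coordinates of approximate solutions then turn out to be approximate eigenvalues of matrices of order $n^2-1$. The underlying principle, that perturbations of low degree can control all perturbations of a singularity, comes from Mather's work on generic projections [7]; see also [8, 9]. Pukhlikov [10] bounded multiplicities of isolated complex zeros in families of quadratic systems of codimension at most $n$. Here $n^2+n$ coefficients are free, and the estimates are real and uniform in those coefficients. Optimality rests on a theorem of Ciliberto, Harris and Miranda [11] about canonical curves.

Section 2 collects the tools. Section 3 proves the main bound (Theorem 3.1) and a bound for arbitrary tensors and almost every matrix (Theorem 3.2). Section 4 treats sharpness, and Section 5 lists what remains open.

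## 2 Preliminaries

We write $(\mathcal Ax^2)_i=\sum_{j,l}a_{ijl}x_jx_l$, and $F'$ for the Jacobian of $F$. The norm $\|\cdot\|$ is Euclidean on vectors, matrices and tensors, and $|\cdot|$ applied to a set is Lebesgue measure. Cubes have edges parallel to the axes. Put
$$r(x)=\|x-\Pi_{\mathbb R^n_+}(x-F(x))\|=\|\min\{x,F(x)\}\|,\qquad V(\epsilon)=\{x:r(x)\le\epsilon\}.$$
For $I\subseteq\{1,\dots,n\}$, let $\mathcal A_I$ and $B_I$ be the principal subtensor and submatrix. With $I(x)=\{i:F_i(x)\le x_i\}$, we have
$$r(x)^2=\|F_I(x)\|^2+\|x_{I^c}\|^2\qquad\text{for }I=I(x).\tag{2}$$
A tensor is $R_0$ if the QCP with $B=0$ and $c=0$ has only the zero solution.

We use the following standard facts on semialgebraic sets and maps [12, 13].

- Choices can be made semialgebraically.
- A semialgebraic map is $C^1$ on an open subset of full measure of its domain.
- A semialgebraic function of one variable has one-sided limits in $[-\infty,\infty]$.
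- In a semialgebraic family, the number of connected components of the sets is uniformly bounded. So is the number of intervals on which the functions of one variable are continuous and monotone.
- A semialgebraic null set lies in an algebraic hypersurface.

**Lemma 2.1** Let $f_\alpha$ be a semialgebraic family of uniformly bounded maps, defined on sets $X_\alpha\subseteq\mathbb R$. Then $\int_{X_\alpha}\|f_\alpha'\|\le C$, with $C$ independent of $\alpha$.

*Proof* Each component of $f_\alpha$ has a bounded number of monotone pieces, and each piece has bounded variation, uniformly in $\alpha$. ∎

A number $z$ is an *$\eta$-eigenvalue* of a linear operator $G$ if $\|Gw-zw\|\le\eta\|w\|$ for some $w\ne0$.

**Lemma 2.2** Let $G$ act on a Euclidean space of dimension $\nu\ge1$, with $\|G\|\le\Gamma$. The $\eta$-eigenvalues of $G$ in $[-\Gamma,\Gamma]$ form a set of measure at most $4\nu\Gamma(\eta/\Gamma)^{1/\nu}$.

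*Proof* For such a $z$, one singular value of $G-z$ is at most $\eta$ and the others are at most $2\Gamma$. Hence $|\det(G-z)|\le\eta(2\Gamma)^{\nu-1}$. So $z$ lies within $2\Gamma(\eta/\Gamma)^{1/\nu}$ of one of the $\nu$ complex eigenvalues. ∎

**Lemma 2.3** Fix a QCP and a closed ball $K$. For all sufficiently small $\epsilon\geq0$, every connected component of $V(\epsilon)\cap K$ meets $S$.

*Proof* Each component contains a local minimizer of $r|_K$. The set of local minimum values of $r|_K$ is semialgebraic. It is also countable, since each such value is the minimum of $r$ on the intersection of $K$ with a rational ball. It is therefore finite. Take $\epsilon$ below all its positive elements. ∎

The last result is used only in Section 4. For a smooth projective curve $X$, let $N_X$ be its normal bundle.

**Lemma 2.4** Let $g=10$ or $g\ge12$, and let $X\subset\mathbb P^{g-1}$ be the canonical model of a general complex curve of genus $g$. Then the ideal of $X$ is generated by quadrics, and $h^0(N_X(-1))=g$.

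The first assertion is Petri's theorem [14]. For a nonhyperelliptic curve, $h^0(N_X(-1))$ equals $g$ plus the corank of the Wahl map $\bigwedge^2H^0(K_X)\to H^0(K_X^{\otimes3})$ [15, 16]. This map is surjective for a general curve of the stated genera [11].

## 3 Error Bounds via the Natural Residual

### 3.1 Sublevel Sets of Quadratic Systems

Let $H(\theta,m,y)$ be a polynomial map from $\mathbb R^p\times\mathbb R^q\times\mathbb R^k$ to $\mathbb R^k$, and let $\mathcal M\subset\mathbb R^q$ be compact and semialgebraic. The parameter $\theta$ will be generic, while $m\in\mathcal M$ will be arbitrary. In this subsection, $C$ denotes positive constants that depend only on $H$ and $\mathcal M$.

Let $\Omega(\delta,\epsilon)$ be the set of $\theta$ for which some $m\in\mathcal M$ has the following property:
$$\text{for every }s\in[0,\delta]\text{ there is }y\text{ with }\|y\|_\infty=s\text{ and }\|H(\theta,m,y)\|\le\epsilon.$$
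Put $\omega(\theta,\epsilon)=\sup\{\delta:\theta\in\Omega(\delta,\epsilon)\}$. If $Y$ is connected, $0\in Y$, and $\|H(\theta,m,\cdot)\|\le\epsilon$ on $Y$ for some $m\in\mathcal M$, then
$$\|y\|_\infty\le\omega(\theta,\epsilon)\qquad\text{for all }y\in Y.\tag{3}$$

**Lemma 3.1** Let $\delta,\epsilon>0$, and let $U\subset\mathbb R^p$ be a cube of side $\sigma\le1$. Suppose that $\rho=|\Omega(\delta,\epsilon)\cap U|/|U|$ is positive, and put $\Gamma=1/(\sigma\rho)\ge1$. Then there are $\theta\in U$, $m\in\mathcal M$, a linear map $L:\mathbb R^p\to\mathbb R^q$ with $\|L\|\le C\Gamma$, and a set $\Sigma\subseteq[\delta/2,\delta]$ with $|\Sigma|\ge\delta/4$, with the following property. For each $s\in\Sigma$ there are $y$ with $\|y\|_\infty=s$ and a unit vector $\lambda\in\mathbb R^k$ such that, at $(\theta,m,y)$,
$$\|H\|\le\epsilon,\qquad\|\lambda^{\mathsf T}D_yH\|\le\frac{C\epsilon}{\delta},\qquad\|\lambda^{\mathsf T}(D_\theta H+D_mH\,L)\|\le C\Gamma\epsilon.\tag{4}$$

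*Proof* For $\theta\in\Omega(\delta,\epsilon)$ and $u\in[1/2,1]$, choose $m(\theta)\in\mathcal M$ and $y(\theta,u)$ such that $\|y\|_\infty=u\delta$ and $h=H(\theta,m,y)$ satisfies $\|h\|\le\epsilon$. Make these choices semialgebraic in all the variables, including $\delta$ and $\epsilon$. The maps $m$, $y/\delta$ and $h/\epsilon$ are uniformly bounded. Define
$$\Phi(\theta)=\|Dm(\theta)\|+\int_{1/2}^1\Big(\frac{\|D_\theta y\|}{\delta}+\frac{\|D_\theta h\|}{\epsilon}\Big)du.$$
Lemma 2.1 on lines parallel to the axes, together with Fubini's theorem, gives
$$\int_{\Omega(\delta,\epsilon)\cap U}\Phi\le C\sigma^{p-1}=C|U|/\sigma.$$
We can therefore fix $\theta$ such that $\Phi(\theta)\le C\Gamma$, the map $m$ is $C^1$ near $\theta$, and $y$ is $C^1$ near $(\theta,u)$ for almost every $u$. Put $L=Dm(\theta)$.

Lemma 2.1 also gives $\int_{1/2}^1\|\partial_uh\|\,du\le C\epsilon$. By Markov's inequality, there is a set of $u$ of measure at least $1/4$ on which
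$$\|\partial_uh\|\le C\epsilon,\qquad\|D_\theta y\|\le C\Gamma\delta,\qquad\|D_\theta h\|\le C\Gamma\epsilon.$$
Let $\Sigma$ consist of the corresponding numbers $u\delta$.

Since $\|y\|_\infty=u\delta$, we have $\|\partial_uy\|\ge\delta$. Moreover, $D_yH\,\partial_uy=\partial_uh$. So the square matrix $D_yH$ has a singular value at most $C\epsilon/\delta$. Let $\lambda$ be a corresponding left singular vector. The chain rule gives
$$\lambda^{\mathsf T}(D_\theta H+D_mH\,L)=\lambda^{\mathsf T}D_\theta h-\lambda^{\mathsf T}D_yH\,D_\theta y,$$
and (4) follows. ∎

We apply the lemma in two settings.

- **(I)** Here $k\ge2$, $\theta=\mathcal A\in\mathbb R^{k\times k\times k}$, and $m=M$ ranges over the $k\times k$ matrices of norm one. We take $H=\mathcal Ay^2+My$ and $N=k^2$.
- **(II)** Here $k\ge1$, a tensor $\mathcal A$ and a radius $R$ are fixed, and $\theta=B\in\mathbb R^{k\times k}$. The parameter is $m=(z,c)$ with $\|z\|,\|c\|\le R$. We take $H=\mathcal A(z+y)^2+B(z+y)+c$ and $N=k+1$.

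In either setting, semialgebraicity guarantees the existence of
$$\gamma(\theta)=\lim_{\epsilon\downarrow0}\epsilon^{-1/N}\omega(\theta,\epsilon)\in[0,\infty].$$

**Proposition 3.1** In both settings, every cube $U$ of side $\sigma\le1$ and every $T\ge1$ satisfy
$$|\{\theta\in U:\gamma(\theta)>T\}|\le\frac{C\,|U|}{\sigma T}.$$
In particular, $\gamma$ is finite outside an algebraic hypersurface.

*Proof* Put $\delta=T\epsilon^{1/N}$. Take $\epsilon$ so small that $\delta\le1$ and $\epsilon/\delta$ is as small as required below. By Fatou's lemma, it suffices to show that $\rho\le C/(\sigma T)$, with $\rho$ as in Lemma 3.1. Assume $\rho>0$, and apply that lemma.

We claim that there are operators $G_1,\dots,G_k$ on a space of dimension $\nu=N-1$, of norm at most $C\Gamma$ and independent of $s\in\Sigma$, such that
$$y_j\text{ is a }(C\Gamma\epsilon/\delta)\text{-eigenvalue of }G_j\quad\text{for all }j\text{ and all }s\in\Sigma.\tag{5}$$

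*Setting (I).* Put $w=\lambda y^{\mathsf T}$, so that $\|w\|=\|y\|\ge\delta/2$. Let $E_{ijl}$ be the coordinate tensors. The last inequality in (4), evaluated on $E_{ijl}$, reads
$$|y_jw_{il}+\langle LE_{ijl},w\rangle|\le C\Gamma\epsilon.$$
Define an operator $\widetilde G_j$ on $k\times k$ matrices by $(\widetilde G_jv)_{il}=-\langle LE_{ijl},v\rangle$. Then $\|\widetilde G_j\|\le C\Gamma$ and $\|\widetilde G_jw-y_jw\|\le C\Gamma\epsilon$.

Euler's identity gives $My=2H-(D_yH)y$. The first two inequalities in (4) therefore imply
$$|\langle M,w\rangle|=|\lambda^{\mathsf T}My|\le C\epsilon.$$
Let $P$ be the orthogonal projection onto $M^\perp$, a space of dimension $k^2-1$, and let $G_j=P\widetilde G_j|_{M^\perp}$. For small $\epsilon/\delta$ we have $\|Pw\|\ge\delta/4$. Also
$$G_jPw-y_jPw=P(\widetilde G_jw-y_jw)-\langle M,w\rangle P\widetilde G_jM$$
has norm at most $C\Gamma\epsilon$. This proves (5).

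*Setting (II).* Let $E_{ij}$ be the coordinate matrices, and write $LE_{ij}=(\dot z_{ij},\dot c_{ij})$. Then (4) gives
$$|\lambda_i(z_j+y_j)+\lambda^{\mathsf T}D_yH\,\dot z_{ij}+\lambda^{\mathsf T}\dot c_{ij}|\le C\Gamma\epsilon.$$
The middle term is at most $C\Gamma\epsilon/\delta$ in absolute value. So (5) holds for the operators on $\mathbb R^k$ given by $(G_jv)_i=-z_jv_i-v^{\mathsf T}\dot c_{ij}$, with $\lambda$ as the approximate eigenvector.

Now each $s\in\Sigma$ equals $|y_j|$ for some $j$. By (5) and Lemma 2.2,
$$\delta/4\le|\Sigma|\le C\Gamma(\epsilon/\delta)^{1/\nu}.$$
Since $\delta^{\nu+1}/\epsilon=T^{\nu+1}$, this gives $C\Gamma\ge T^{(\nu+1)/\nu}\ge T$. Hence $\rho\le C/(\sigma T)$. Finally, $\{\gamma=\infty\}$ is a semialgebraic null set. ∎

From now on, $\gamma(\mathcal A)$ with a tensor argument refers to setting (I). Homogeneity removes the normalization $\|M\|=1$.

**Lemma 3.2** Let $\mathcal A\in\mathbb R^{k\times k\times k}$ satisfy $a:=\min_{\|z\|=1}\|\mathcal Az^2\|>0$. If $k\ge2$, assume also that $\gamma(\mathcal A)<\infty$. There is $b=b(\mathcal A)$ with the following property. Let $M$ be any matrix, let $\epsilon>0$, and let $Y\ni0$ be a connected set on which $\|\mathcal Ay^2+My\|\le\epsilon$. Then
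$$\|y\|_\infty\le(1+\gamma(\mathcal A))\|M\|^{1-2/k^2}\epsilon^{1/k^2}+b\sqrt\epsilon\qquad\text{for all }y\in Y,$$
where the first term is omitted if $k=1$.

*Proof* If $k=1$, each point of $Y$ is within $\sqrt{\epsilon/a}$ of one of two roots. So $Y$ has length at most $4\sqrt{\epsilon/a}$.

Let $k\ge2$ and $\mu=\|M\|$. Choose $\eta_0>0$ such that $\omega(\mathcal A,\eta)\le(1+\gamma(\mathcal A))\eta^{1/k^2}$ for $0<\eta\le\eta_0$. If $\epsilon\le\eta_0\mu^2$, substitute $y=\mu z$ and apply (3) with $M/\mu$. This gives $\|y\|_\infty\le\mu\,\omega(\mathcal A,\epsilon/\mu^2)$, which is bounded by the first term.

Otherwise $\mu<\sqrt{\epsilon/\eta_0}$. Then $a\|y\|^2\le\epsilon+\mu\|y\|$ gives $\|y\|\le\mu/a+\sqrt{\epsilon/a}\le b\sqrt\epsilon$. ∎

### 3.2 Generic Tensors

For nonempty $I$, the resultant of the quadratic forms $\mathcal A_Iz^2$ is a nonzero polynomial in $\mathcal A$. For $|I|\ge2$, Proposition 3.1 provides a nonzero polynomial that vanishes whenever $\gamma(\mathcal A_I)=\infty$. Let $\Delta$ be the product of all these polynomials.

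**Definition 3.1** A tensor $\mathcal A\in\mathbb R^{n\times n\times n}$ is *admissible* if $\Delta(\mathcal A)\ne0$.

Admissible tensors form an open set with null complement, and Lemma 3.2 applies to all their principal subtensors. They are $R_0$ tensors, because a nonzero solution of the homogeneous QCP with support $I$ would satisfy $\mathcal A_Ix_I^2=0$.

**Lemma 3.3** If $\mathcal A$ is admissible, then for all $B$ and $c$ there is $\eta>0$ such that $r(x)\ge\eta\|x\|$ whenever $\|x\|$ is large.

*Proof* Let $a>0$ be the least value of $\|\mathcal A_Iz^2\|$ over nonempty $I$ and unit vectors $z$. Suppose that $x\neq0$ and $r(x)\le\eta\|x\|$ with $\eta\le1/2$. Put $I=I(x)$. By (2), $\|x_{I^c}\|\le\eta\|x\|$, so $\|x_I\|\ge\|x\|/2$. Using (2) again,
$$\tfrac a4\|x\|^2\le\|\mathcal A_Ix_I^2\|\le2\eta\|\mathcal A\|\|x\|^2+(\eta+\|B\|)\|x\|+\|c\|.$$
If $\eta$ is small enough, this bounds $\|x\|$. ∎

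**Theorem 3.1** Let $n\ge2$. To each admissible tensor $\mathcal A$ one can assign a finite number $\kappa(\mathcal A)$ so that the following hold.

(a) Let $B$ and $c$ be arbitrary, with $S\neq\emptyset$. Then $S$ is finite. With $\Lambda=1+\max_{x\in S}\|F'(x)\|$, there is $\tau=\tau(\mathcal A,B,c)$ such that
$$\operatorname{dist}(x,S)\le\kappa(\mathcal A)\,\Lambda\,r(x)^{1/n^2}+\tau\,r(x)\qquad\text{for all }x\in\mathbb R^n.$$
In particular, on every compact set, $\operatorname{dist}(x,S)$ is at most a constant times $r(x)^{1/n^2}$.

(b) For each $\Lambda\ge1$ there is $\epsilon_0=\epsilon_0(\mathcal A,\Lambda)>0$ with the following property. For all $B$, all $c$ and all $0<\epsilon\le\epsilon_0$, every connected subset of $V(\epsilon)$ on which $\|F'\|\le\Lambda$ has diameter at most $\kappa(\mathcal A)\Lambda\epsilon^{1/n^2}$.

(c) Let $\mathcal A$ be uniformly distributed in any cube of side $\sigma\le1$. Then $\Pr[\kappa(\mathcal A)>T]\le C_n/(\sigma T)$ for all $T>0$, where $C_n$ depends only on $n$.

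*Proof* We begin with (b). Assume $2\|\mathcal A\|\epsilon\le1$. Let $x\in V(\epsilon)$ satisfy $\|F'(x)\|\le\Lambda$, and put $I=I(x)$. By (2), the point $(x_I,0)$ is within $\epsilon$ of $x$. Hence $\|F'\|\le2\Lambda$ on the segment joining them, and $x_I$ belongs to
$$Z_I=\{z\in\mathbb R^I:\ \|F_I(z,0)\|\le3\Lambda\epsilon,\ \|F'(z,0)\|\le2\Lambda\}.$$
If $I$ is empty, this just says that $\|x\|\le\epsilon$.

For nonempty $I$, the number of components of $Z_I$ is bounded in terms of $n$. Fix one component and a point $z_0$ in it. For $z_0+y$ in that component,
$$F_I(z_0+y,0)-F_I(z_0,0)=\mathcal A_Iy^2+My$$
has norm at most $6\Lambda\epsilon$. Here $M$ is a principal submatrix of $F'(z_0,0)$, so $\|M\|\le2\Lambda$. Apply Lemma 3.2. If $|I|=n$, it gives
$$\|y\|_\infty\le6\Lambda(1+\gamma(\mathcal A))\epsilon^{1/n^2}+o(\epsilon^{1/n^2}).$$
If $|I|<n$, it gives $\|y\|_\infty=o(\epsilon^{1/n^2})$. Both $o$ terms depend only on $\mathcal A$ and $\Lambda$.

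So for $\epsilon\le\epsilon_0(\mathcal A,\Lambda)$, the set $V(\epsilon)\cap\{\|F'\|\le\Lambda\}$ is covered by at most $\nu_n$ cubes of side $14\Lambda(1+\gamma(\mathcal A))\epsilon^{1/n^2}$, where $\nu_n$ depends only on $n$. The projection of a connected subset to any axis is an interval, of length at most $\nu_n$ times this side. Thus (b) holds with
$$\kappa(\mathcal A)=14\sqrt n\,\nu_n\,(1+\gamma(\mathcal A)).$$
Part (c) now follows from Proposition 3.1.

For (a), Lemma 3.3 shows that the sets $V(\epsilon)$ are compact, and they decrease to $S$ as $\epsilon\downarrow0$. By (b), each component of $S$ is a point, so $S$ is finite. There is $\epsilon_1\in(0,\epsilon_0(\mathcal A,\Lambda)]$ such that, for $\epsilon\le\epsilon_1$, we have $\|F'\|\le\Lambda$ on $V(\epsilon)$ and every component of $V(\epsilon)$ meets $S$. The second property comes from Lemma 2.3.

If $0<r(x)\le\epsilon_1$, apply (b) with $\epsilon=r(x)$ to the component containing $x$. This gives $\operatorname{dist}(x,S)\le\kappa(\mathcal A)\Lambda r(x)^{1/n^2}$. On the set $\{r\ge\epsilon_1\}$, the ratio $\operatorname{dist}(x,S)/r(x)$ is bounded, by Lemma 3.3. ∎

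The theorem also improves, for admissible tensors, the bounds in [3, Section 4] that use the violation measure
$$v(x)=\|[-x]_+\|+\|[-F(x)]_+\|+|x^{\mathsf T}F(x)|.$$

**Corollary 3.1** Let $n\ge2$, let $\mathcal A$ be admissible, and let $S\ne\emptyset$. For every compact $K$ there is $\kappa$ such that $\operatorname{dist}(x,S)\le\kappa\,v(x)^{1/(2n^2)}$ on $K$.

*Proof* Let $J$ be the set of indices with $x_i\ge0$ and $F_i(x)\ge0$. For $i\notin J$, both $|\min\{x_i,F_i\}|$ and $|x_iF_i|$ are $O(v)$ on $K$. Hence
$$\sum_{i\in J}\min\{x_i,F_i\}^2\le\sum_{i\in J}x_iF_i=O(v).$$
Thus $r^2=O(v)$ on $K$, and Theorem 3.1(a) applies. ∎

### 3.3 Arbitrary Tensors

If the tensor is not admissible, genericity of the matrix can be used instead.

**Theorem 3.2** Let $\mathcal A$ be any tensor. For almost every $B$, and for every $c$ with $S\neq\emptyset$, the set $S$ is finite, and for every compact $K$ there is $\kappa$ such that
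$$\operatorname{dist}(x,S)\le\kappa\,r(x)^{1/(n+1)}\qquad\text{for all }x\in K.$$

*Proof* By Proposition 3.1 in setting (II), almost every $B$ satisfies $\gamma(B_I)<\infty$ for all nonempty $I$ and all positive integers $R$, with $\mathcal A_I$ as the fixed tensor. Fix such a $B$. We may assume that $K$ is the ball about the origin of an integer radius $R\ge\|c\|$.

Let $x\in V(\epsilon)\cap K$ and $I=I(x)$. By (2), $\|x_{I^c}\|\le\epsilon$, and $x_I$ lies in
$$\{z:\|z\|\le R,\ \|F_I(z,0)\|\le C\epsilon\},$$
with $C$ independent of $x$ and $\epsilon$. These sets have a bounded number of components. By (3), each component has diameter $O(\epsilon^{1/(|I|+1)})$.

As in the preceding proof, each component of $V(\epsilon)\cap K$ therefore has diameter $O(\epsilon^{1/(n+1)})$. It follows that the semialgebraic set $S$ is discrete, hence finite. Lemma 2.3 gives the error bound where $r$ is small. On the rest of $K$ it holds after enlarging $\kappa$. ∎

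## 4 Sharpness of the Exponents

### 4.1 The Exponent $1/n^2$

We start from quadratic systems that vanish on a whole curve. A perturbation replaces the curve by a zero of high order. Let $\mathbf 1$ be the vector of ones.

**Proposition 4.1** Let $n\ge2$. Let $X\subset\mathbb P^n$ be a smooth, geometrically irreducible curve defined over $\mathbb R$, with a real point. Assume that $X$ lies in no hyperplane and that its ideal is generated by quadrics. Put
$$\nu=n(n+1)-h^0(N_X(-1)).$$
Then there is a nonempty open set of tensors with the following property. For each tensor in it, there are $B$, $c$ and a real analytic arc $x(t)$ with $x(0)=\mathbf 1$, $x'(0)\ne0$ and $\|F(x(t))\|=O(|t|^{\nu+1})$.

*Proof* **Step 1: a dimension count.** The quadrics containing $X$ generate the bundle $N_X^*(2)$, which has rank $n-1$. The $n$-tuples of these quadrics that fail to generate it at a given point have codimension two. Since $X$ is a curve, some real $n$-tuple generates it everywhere. Dualizing gives an exact sequence
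$$0\to N_X(-2)\to\mathcal O_X^{\,n}\to\mathcal L\to0,$$
where $\mathcal L$ is a line bundle. The kernel of $H^0(\mathcal O_X(1))^n\to H^0(\mathcal L(1))$ is $H^0(N_X(-1))$. So the $n$-tuples of linear forms have an image of dimension $\mu\ge\nu$.

Pass to a real affine chart containing a real point of $X$. The chosen quadrics become a quadratic map $F_0:\mathbb R^n\to\mathbb R^n$. Parametrize a real arc of $X$ analytically by $x_0(t)$, with $\ell(x_0(t))=t$ for an affine function $\ell$. The matrix $F_0'(x_0(t))$ has rank $n-1$. Let $\lambda(t)$ be a nowhere zero analytic left null vector. In a local trivialization, the map $\mathcal O_X^{\,n}\to\mathcal L$ is $v\mapsto\lambda^{\mathsf T}v$.

For $d=1,2$, put
$$E_d=\{\lambda(t)^{\mathsf T}Q(x_0(t)):\ Q:\mathbb R^n\to\mathbb R^n\text{ polynomial},\ \deg Q\le d\}.$$
A section that vanishes on the arc vanishes on $X$, so $\dim E_1=\mu$.

The space $E_2$ contains the products of $E_1$ with the affine functions on the arc, which form a space of dimension $n+1$. A space of analytic germs has as many distinct vanishing orders as its dimension. Sets of $\mu$ and $n+1$ integers have at least $\mu+n$ distinct sums. Hence $\dim E_2\ge\mu+n\geq\mu+2$.

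Move the base point along the arc so that the Wronskians of $E_1$ and $E_2$ are nonzero at $t=0$. Then, for small $t$, the map $f\mapsto(f^{(i)}(t))_{0\le i<\mu}$ is an isomorphism from $E_1$ to $\mathbb R^\mu$. Moreover, some $h\in E_2$ satisfies
$$h(t)=t^{\mu+1}+O(t^{\mu+2}).$$
Let $\mathcal H$ be a tensor for the quadratic part of a map $Q$ that represents $h$.

**Step 2: reduction to one equation.** Choose $e$ with $\lambda(0)^{\mathsf T}e\ne0$, and rescale $\lambda$ so that $\lambda(t)^{\mathsf T}e=1$. Consider
$$F(x)=\phi\,e,\qquad\ell(x)=t.$$
Its Jacobian in $(x,\phi)$ is invertible at $F=F_0$, $x=x_0(0)$. So for quadratic $F$ near $F_0$ and small $t$, it has analytic solutions $x(t,F)$ and $\phi(t,F)$. Differentiating in $F$ and multiplying by $\lambda^{\mathsf T}$ gives
$$\phi(t,F_0)=0,\qquad D_F\phi(t,F_0)[Q]=\lambda(t)^{\mathsf T}Q(x_0(t)).\tag{6}$$

Let $W$ be a space of affine maps that is sent isomorphically onto $E_1$ by $Q\mapsto\lambda^{\mathsf T}Q(x_0)$. By (6) and the implicit function theorem, for small $t$ and small tensors $\mathcal E$ there is an analytic $w(t,\mathcal E)\in W$, with $w(t,0)=0$, such that the map
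$$F_{t,\mathcal E}=F_0+\mathcal Ex^2+w(t,\mathcal E)$$
satisfies $\phi^{(i)}(t,F_{t,\mathcal E})=0$ for $0\le i<\mu$. Here the derivatives are taken in the first argument of $\phi$ only.

**Step 3: one more order.** Put $\psi(t,\mathcal E)=\phi^{(\mu)}(t,F_{t,\mathcal E})$. Then $\psi(t,0)=0$. By (6),
$$\frac{d}{ds}\psi(t,s\mathcal H)\Big|_{s=0}=(h-f_t)^{(\mu)}(t),$$
where $f_t\in E_1$ has the same derivatives as $h$ at $t$ of all orders below $\mu$. Those derivatives of $h$ are $O(t^2)$, so $f_t=O(t^2)$ in $E_1$. The right side is therefore $(\mu+1)!\,t+O(t^2)$.

Choose a small $t_1>0$, and then a small $s>0$. We obtain
$$\psi(-t_1,\mathcal E)<0<\psi(t_1,\mathcal E)$$
for $\mathcal E=s\mathcal H$, and hence for all $\mathcal E$ in an open set. For each such $\mathcal E$, the function $\psi(\cdot,\mathcal E)$ has a zero $t_*$. With $F=F_{t_*,\mathcal E}$, we get
$$F(x(t,F))=O(|t-t_*|^{\mu+1}).$$
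The arc has nonzero velocity because $\ell(x(t,F))=t$. A translation moves $x(t_*,F)$ to $\mathbf 1$ without changing the tensor. ∎

**Theorem 4.1** Let $n\ge2$. Put $N=n^2$ if $n=9$ or $n\ge11$, and $N=n^2-2n+4$ otherwise. There is a nonempty open set of admissible tensors with the following property. For each tensor in it, there are $B$ and $c$ such that $\mathbf 1\in S$ and no bound $\operatorname{dist}(x,S)\le\kappa r(x)^\beta$ with $\beta>1/N$ holds near $\mathbf 1$.

In particular, the exponent in Theorem 3.1 is optimal for $n=2$, $n=9$ and all $n\ge11$.

*Proof* We first find a curve as in Proposition 4.1 with $\nu+1=N$.

The rational normal curve has $N_X\cong\mathcal O_{\mathbb P^1}(n+2)^{n-1}$. Hence $h^0(N_X(-1))=3(n-1)$ and $\nu+1=n^2-2n+4$.

For $n=9$ or $n\ge11$, put $g=n+1$. Tricanonically embedded smooth curves of genus $g$ are parametrized by a smooth, geometrically irreducible variety defined over $\mathbb R$ [17]. The smooth model of $y^2=x^{2g+1}+1$ gives a real point of this variety. The nearby real points are Zariski dense, and the curves they represent still have real points. So one of these curves is general in the sense of Lemma 2.4. Its canonical model is defined over $\mathbb R$, and it has
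$$\nu+1=n(n+1)-(n+1)+1=n^2.$$

Now intersect the open set from Proposition 4.1 with the open dense set of admissible tensors. Near $\mathbf 1$ we have $r=\|F\|$, so $r(x(t))=O(|t|^N)$. The set $S$ is finite by Theorem 3.1. Hence, for small $t$, $\operatorname{dist}(x(t),S)=\|x(t)-\mathbf 1\|$, which is of order $|t|$. An error bound with exponent $\beta$ therefore forces $\beta N\le1$. ∎

### 4.2 Two Examples

In both examples we put $y=x-\mathbf 1$.

*Example 4.1* The classical chain of squares shows that some tensors must be excluded from Theorem 3.1. Let $F_i=y_i^2-y_{i+1}$ for $i<n$, and let $F_n=y_n^2$. The tensor is the unit diagonal tensor, which is $R_0$, and $\mathbf 1$ is an isolated solution. Along $y_i=t^{2^{i-1}}$ we have $r=t^{2^n}$. So no exponent above $2^{-n}$ is valid, and this tensor is not admissible when $n\ge5$.

*Example 4.2* The exponent in Theorem 3.2 is optimal. Let
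$$F_i=y_{i+1}-y_1y_i+d_i\quad(i<n),\qquad F_n=y_1y_n+d_n,$$
where $d\in\mathbb R^n$ is a shift of $c$. Put $y_1=t$ and solve the first $n-1$ equations. Then $F_n$ becomes
$$\phi=t^{n+1}-\sum_{i<n}d_it^{n-i}+d_n.$$
The map $(t,d)\mapsto(\phi,\partial_t\phi,\dots,\partial_t^n\phi)$ vanishes at the origin and has an invertible Jacobian there. By the implicit function theorem, every nearby matrix $B$ admits a vector $c$ for which $F$ vanishes to order at least $n+1$ along a regular arc through a positive solution. For almost every such $B$ this solution is isolated, by Theorem 3.2. No exponent above $1/(n+1)$ is then valid.

## 5 Conclusions

For $n\ge2$ and tensors outside a hypersurface, the exponentially small exponent in (1) can be replaced by $1/n^2$, with no restriction on the matrix or the vector beyond solvability. This value is optimal for $n=2$, $n=9$ and $n\ge11$.

Three questions remain. First, for $3\le n\le8$ and $n=10$, we have only placed the best generic exponent between $1/n^2$ and $1/(n^2-2n+4)$. For $n=3$, Bézout's theorem gives the better lower value $1/8$. Second, the polynomial $\Delta$ and the constant $C_n$ are not explicit, and a practical test for admissibility would be useful. Third, when the tensor is not admissible and the matrix also lies in the null set of Theorem 3.2, we do not improve the known bounds. Example 4.1 shows that an exponential loss can occur there.

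## References

1. Facchinei F., Pang J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
2. Huang Z.-H., Qi L.: Formulating an n-person noncooperative game as a tensor complementarity problem. Comput. Optim. Appl. 66, 557–576 (2017)
3. Hu S., Wang J., Huang Z.-H.: Error bounds for the solution sets of quadratic complementarity problems. J. Optim. Theory Appl. 179, 983–1000 (2018)
4. Pham T.-S., Nguyen C.H.: Complementary problems with polynomial data. arXiv:1908.00332 (2019)
5. Kollár J.: An effective Łojasiewicz inequality for real polynomials. Period. Math. Hungar. 38, 213–221 (1999)
6. Basu S., Mohammad-Nezhad A.: Improved effective Łojasiewicz inequality and applications. arXiv:2211.10034 (2022)
7. Mather J.N.: Generic projections. Ann. of Math. 98, 226–245 (1973)
8. Beheshti R., Eisenbud D.: Fibers of projections and submodules of deformations. arXiv:0911.3924 (2009)
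9. Ichiki S.: Generic linear perturbations. arXiv:1607.03220 (2016)
10. Pukhlikov A.V.: On the multiplicity of solutions of a system of algebraic equations. arXiv:1205.1995 (2012)
11. Ciliberto C., Harris J., Miranda R.: On the surjectivity of the Wahl map. Duke Math. J. 57, 829–858 (1988)
12. Bochnak J., Coste M., Roy M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
13. van den Dries L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
14. Arbarello E., Cornalba M., Griffiths P.A., Harris J.: Geometry of Algebraic Curves, vol. I. Springer, New York (1985)
15. Wahl J.: The Jacobian algebra of a graded Gorenstein singularity. Duke Math. J. 55, 843–871 (1987)
16. Ciliberto C., Dedieu T., Sernesi E.: Wahl maps and extensions of canonical curves and K3 surfaces. arXiv:1802.04618 (2018)
17. Deligne P., Mumford D.: The irreducibility of the space of curves of given genus. Publ. Math. IHÉS 36, 75–109 (1969)
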